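# Coresets, Cuttings, and the Space of Deterministic Streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that, for geometric function classes, coreset complexity determines the memory needed by deterministic streaming algorithms. Consider a class defined by a bounded number of bounded-degree polynomials on a finite domain $\mathcal X\subset\mathbb R^d$, with $d$ fixed. Suppose its offline $\epsilon$-coresets have size $s(\epsilon)\ge1/\epsilon$. Then a stream of $n$ items can be summarized deterministically in $s(\epsilon)\log(n|\mathcal X|)$ bits, and every deterministic algorithm needs $s(\epsilon)\log n$ bits. Both bounds hold up to factors of $\mathrm{polylog}(1/\epsilon)$ in size and accuracy. Counted in machine words, the overhead of streaming therefore depends on neither the stream length nor the domain size.

The resulting tight bounds are $\tilde\Theta(\epsilon^{-2d/(d+1)})$ words for halfspaces, balls and sigmoids, and $\tilde\Theta(1/\epsilon)$ words for boxes and Gaussian kernel density. We also give two results for arbitrary bounded classes. The first is a fully mergeable deterministic sketch whose number of points does not depend on $n$. The second is a spectral lower bound for deterministic streaming.

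## 1 Introduction

For more than forty years, merge-and-reduce (Bentley and Saxe, 1980) has been the standard way to turn an offline summary into a streaming one. The task is the following. Items $x_1,\ldots,x_n\in\mathcal X$ arrive one at a time, and we must estimate $F(q)=\sum_i f(x_i,q)$ to within $\epsilon n$ for every query $q\in\mathcal Q$. Offline, a small weighted subset of the items, called a coreset, is enough. Merge-and-reduce keeps about $\log n$ such subsets. Each must have accuracy $\epsilon/\log n$, because an item is rounded once on every level of the merge tree.

Karnin and Liberty (2019) expressed these costs through the class discrepancy $D_m$ of $f$. If $D_m=O(c/m)$, then offline coresets have size $O(c/\epsilon)$. Their deterministic streaming coreset is larger by a factor of $\log^2(\epsilon n/c)$, and their randomized one avoids this factor. Deterministic range counting has a similar overhead. The summaries of Suri et al. (2006), Hershberger et al. (2006) and Bagchi et al. (2007) all pay at least one factor of $\log n$ or $\log|\mathcal X|$ in the number of stored words. The recent reductions in overhead by L. Wang et al. (2026) concern multiplicative error and use random sampling. Deterministic guarantees remain important, since they hold even when the stream depends on the contents of the sketch.

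The deterministic question has been settled for frequencies and quantiles. Misra and Gries (1982) estimate frequencies with $O(1/\epsilon)$ words. For quantiles, the sketch of Greenwald and Khanna (2001) uses $O(\log(\epsilon n)/\epsilon)$ words, which is optimal among comparison-based algorithms (Cormode and Veselý, 2020). The q-digest of Shrivastava et al. (2004) uses $O(\log|\mathcal X|/\epsilon)$ words. Gupta, Singhal and Wu (2024) reached $O(1/\epsilon)$ words of $\log(n|\mathcal X|)$ bits, and Y. Wang (2025) proved that $\Omega(\log(\epsilon n)/\epsilon)$ bits are necessary. The quantile algorithms rely on the linear order of the domain, and the lower bound relies on $1/\epsilon$ separate counters. To our knowledge, no near-optimal bound was known even for halfplanes or rectangles.

We show that, up to factors of $\mathrm{polylog}(1/\epsilon)$, the offline coreset size is the answer for all classes defined by polynomials of bounded complexity, provided that this size is at least $1/\epsilon$ (Theorem 12). These classes include semialgebraic range spaces, sigmoids of unbounded norm, and the common radial kernels. The theorem applies even when the coreset size of the class is unknown. Its proof has three parts.

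The first part is a sketch for an arbitrary class on a finite domain. We fix a chain of $\log|\mathcal X|$ nested subsets of the domain and run a Misra–Gries summary on each. Weight removed from one subset is re-expressed on the next. A unit of weight is then moved at most $\log|\mathcal X|$ times, however long the stream is.

The second part replaces the domain by a small one that changes over time. Shrinking the domain for each batch of items is an idea of Gupta et al. (2024). We implement it with cuttings and with iterative reweighting of the queries, in the style of Chazelle and Welzl (1989). The reweighting runs at $\log(1/\epsilon)$ time scales, which makes its entire history cheap to store.

The third part is the lower bound. Following Ajtai et al. (2022) and Y. Wang (2025), we label each memory state by extreme values of $F$ over the streams that reach it. We then show that a large coreset size lets an adversary steer this label in many directions at once.

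Our upper bounds differ from the streaming coresets of Karnin and Liberty in two respects. The points they output belong to $\mathcal X$ but need not occur in the stream. Also, we count only the bits retained between items, as the lower bound does. Section 3.1 discusses computation.

## 2 Coreset Complexity and Deterministic Sketches

Throughout, $\mathcal X$ is finite and $f:\mathcal X\times\mathcal Q\to[0,1]$. Logarithms are in base 2. The letters $c$ and $C$ denote small and large positive constants. For a weight vector $w\in\mathbb R^{\mathcal X}$ we write
$$\|w\|=\sup_{q}\Big|\sum_x w_xf(x,q)\Big|.$$
An $\alpha$-net for $\mathcal Q$ on $Z\subseteq\mathcal X$ is a set of queries that approximates every $f(\cdot,q)$ to within $\alpha$ at all points of $Z$.

### 2.1 Coresets and Independent Sets

**Definition 1 (Coreset Complexity).** Let $s(\epsilon)$ be the least $s\ge1$ with the following property. For every probability vector $\mu$ on $\mathcal X$, there is $w\ge0$, supported on at most $s$ points of the support of $\mu$, with $\|\mu-w\|\le\epsilon$.

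By repeated halving, class discrepancy $O(c/m)$ gives $s(\epsilon)=O(c/\epsilon)$, and class discrepancy $O(c/\sqrt m)$ gives $s(\epsilon)=O(c^2/\epsilon^2)$ (Karnin and Liberty, 2019). Our proofs use an approximate form of affine independence.

**Definition 2 (Independence).** A set $Z\subseteq\mathcal X$ is $\delta$-independent if $\|u-w\|>\delta$ for all probability vectors $u,w$ on $Z$ with disjoint supports. Let $r(\delta)$ be the largest size of such a set.

Equivalently, $\|w\|>\frac\delta2\|w\|_1$ for every nonzero $w$ on $Z$ whose entries sum to zero.

**Fact 3.** $r(4\epsilon)<4s(\epsilon)$.

*Proof.* Split any $4s(\epsilon)$ points into two equal parts. On part $i$, let $w_i$ be the uniform distribution minus its coreset. Then $\|w_i\|\le\epsilon$ and $\|w_i\|_1\ge1/2$. Some nontrivial combination $w=a_1w_1+a_2w_2$ has entries summing to zero. The supports are disjoint, so $\|w\|\le\epsilon(|a_1|+|a_2|)\le2\epsilon\|w\|_1$. ∎

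### 2.2 Deterministic Streaming Complexity

**Definition 4 (Deterministic Sketch).** A deterministic $\epsilon$-sketch with space $M$ keeps at most $M$ bits between consecutive items. Its next state is a function of its current state and the new item. After any $t\le n$ items, its state determines estimates of all the sums $F(q)$ to within $\epsilon t$. It is fully mergeable if sketches of separate streams can be combined, in any order, with the same size and error guarantees.

The next theorem requires no assumption on the class. The results of this subsection are proved in Appendix A.

**Theorem 5.** Let $|\mathcal X|\le N$ and $L=\log N\ge1$. There is a fully mergeable deterministic $\epsilon$-sketch consisting of
$$O\big(L^3\,r(\epsilon/(L+2))\big)$$
points of $\mathcal X$ with nonnegative weights. Each weighted point takes $O(\log(nN/\epsilon))$ bits.

For large domains we use the following abstraction of cuttings from computational geometry.

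**Definition 6 (Cutting Dimension).** Let $\mathcal Q$ be finite and let $\rho$ be a distribution on it. A $\beta$-cutting for $\rho$ is a partition of $\mathcal X$ into cells, together with a set $\mathrm{cr}(q)$ of *crossed* cells for each query. It must satisfy two conditions:

1. On every cell outside $\mathrm{cr}(q)$, the function $f(\cdot,q)$ varies by at most $\beta$.
2. Each cell is crossed by queries of total probability at most $\beta$.

The class has cutting dimension at most $\kappa\ge1$ if, for every $\rho$ and every $\beta\le1/2$, some $\beta$-cutting has at most $\beta^{-\kappa}$ cells and at most $\beta^{-\kappa}$ distinct sets $\mathrm{cr}(q)$.

**Theorem 7.** Let $f$ have cutting dimension at most $\kappa$. Let $\epsilon\le1/2$ and $\ell=\kappa\log(\kappa/\epsilon)$. There is a deterministic $\epsilon$-sketch with space
$$O\Big(\ell^{10}\big(r(c\epsilon/\ell^3)+1/\epsilon\big)\log(2n|\mathcal Q|)\Big).$$
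Its state encodes a set of points of $\mathcal X$ with nonnegative weights.

The number $r$ also gives a lower bound. It holds even if the algorithm has a free clock and answers queries only at time $n$.

**Theorem 8.** Let $Z$ be a $\delta$-independent set of $k$ points, where $\delta\le1$. Suppose $\mathcal Q$ has a $\delta/4$-net on $Z$ of size at most $2^\Lambda$, where $\Lambda\ge\log(4/\delta)$. If $\epsilon\le c\delta/\Lambda^2$ and $n\ge(2^\Lambda/\epsilon)^C$, then every deterministic $\epsilon$-sketch has space at least
$$(ck/\Lambda-1)\log n.$$

Some dimension assumption is necessary in Theorem 7. The following example is a version of the parallel counters bound of Y. Wang (2025).

**Fact 9.** Let $\mathcal X=\{0,1\}^p$ and $f(x,q)=x_q$ for $q\in[p]$. Then $s(\epsilon)=O(\log(2p)/\epsilon^2)$. However, for large $p$ and $n=2^p$, every deterministic $\frac1{16}$-sketch needs $\Omega(p)$ words of $\log(n|\mathcal X|)$ bits.

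## 3 Streaming Complexity of Polynomial Classes

We now apply these bounds to the usual families of queries in geometry and learning.

**Definition 10 (Polynomial Class).** Let $\mathcal X\subset\mathbb R^d$ be finite. In a polynomial class, each query is a tuple $q=(P_1,\ldots,P_a)$ of polynomials of degree at most $D$, and
$$f(x,q)=\Gamma\big(g(P_1(x)),\ldots,g(P_a(x))\big).$$
Here $g:\mathbb R\to[0,1]$ is a fixed monotone function, and $\Gamma:[0,1]^a\to[0,1]$ is fixed and 1-Lipschitz in the $\ell_1$ norm.

Taking $g$ to be a step function and $\Gamma$ to be multilinear gives any Boolean combination of $a$ polynomial inequalities. Taking $a=1$ gives sigmoids and Gaussian, Laplace and Cauchy kernels, with no restriction on their parameters. In Lemma 11, Theorem 12 and Corollaries 13 and 14, constants may depend on $d$, $D$ and $a$.

**Lemma 11.** In a polynomial class, $\mathcal Q$ has an $\alpha$-net of size $(2k/\alpha)^{O(1)}$ on any $k$ points, for every $\alpha\le1$. Every finite subset of $\mathcal Q$ has cutting dimension $O(1)$.

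*Proof.* Choose $O(1/\alpha)$ thresholds $\theta_j$ so that $g$ varies by at most $\alpha/a$ on each of the open intervals they define. The signs of the numbers $P_i(x)-\theta_j$, taken in $\{-,0,+\}$, determine $f(x,q)$ to within $\alpha$. These numbers are affine in the coefficients of $q$. On $k$ points, the sign patterns correspond to faces of an arrangement of $O(k/\alpha)$ hyperplanes in constant dimension. One query for each realized pattern forms the net.

For the cutting, take $\alpha=\beta$ and map each $x$ to its vector of monomials of degree at most $D$. Each query now defines $O(1/\beta)$ hyperplanes $P_i=\theta_j$. Give each of them weight $\rho(q)$.

We use the cutting theorem (Chazelle and Friedman, 1990; Matoušek, 1991). For weighted hyperplanes in constant dimension, it covers any bounded set by $z^{O(1)}$ simplices, such that the interior of each meets at most a $1/z$ fraction of the total weight. Take $z=C/\beta^2$, and assign each point of $\mathcal X$ to a relatively open face, of one of these simplices, that contains it. These faces define the cells.

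Say that $q$ crosses a face if some $P_i-\theta_j$ has nonconstant sign on it. The corresponding hyperplane then meets the interior of the simplex, so both conditions of Definition 6 hold. Finally, $\mathrm{cr}(q)$ is determined by the signs at the $\beta^{-O(1)}$ vertices. The arrangement bound gives $\beta^{-O(1)}$ possibilities for these signs. ∎

**Theorem 12.** For every $d,D,a$ there is a constant $C$ with the following property. Let $f$ be a polynomial class, let $\epsilon\le1/4$, and put $\lambda=\log^C(1/\epsilon)$. The least space $M$ of a deterministic $\epsilon$-sketch satisfies
$$\Big(\frac{s(\lambda\epsilon)}{\lambda}-1\Big)\log n\;\le\;M\;\le\;\lambda\Big(s(\epsilon/\lambda)+\frac1\epsilon\Big)\log(2n|\mathcal X|).$$
The upper bound holds for all $n$, and the lower bound holds for $n\ge\epsilon^{-C}$.

*Proof.* For the upper bound, replace $\mathcal Q$ by an $\epsilon/3$-net on $\mathcal X$, which has size $(|\mathcal X|/\epsilon)^{O(1)}$. Apply Theorem 7 with accuracy $\epsilon/3$, and bound $r$ by Fact 3.

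For the lower bound we first compare $s$ with $r$. By the net bound in Lemma 11 and standard uniform convergence (Pollard, 1984), every distribution $\mu$ is approximated to within $\epsilon$ by some sample of $N=\epsilon^{-O(1)}$ points. In particular, Fact 3 gives $r(\epsilon)\le\epsilon^{-O(1)}$. Applying Theorem 5 with this sample as the domain gives, for every $\delta$,
$$s\big(\epsilon+\delta(\log N+2)\big)=O\big(r(\delta)\log^3N\big).\tag{1}$$

For every $\delta\in[\epsilon,1]$, Lemma 11 now allows $\Lambda=O(\log(1/\epsilon))$ in Theorem 8, with $k=r(\delta)$. Take $\delta=\epsilon\Lambda^2/c$. If $\delta>1$, then $\lambda\epsilon>1$ and the claim is trivial. Otherwise Theorem 8 gives $M\ge(c\,r(\delta)/\Lambda-1)\log n$, and (1) completes the proof. ∎

In the next two corollaries, $d\ge2$ is fixed and $\mathcal X=[U]^d$. The lower bounds assume $n,U\ge\epsilon^{-C}$. The tilde hides only powers of $\log(1/\epsilon)$. The upper and lower bounds match whenever $U\le n^{O(1)}$.

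**Corollary 13.** Halfspace counting, ball counting, and the sigmoid loss $1/(1+\exp(\langle q,x\rangle+b))$ with unrestricted $(q,b)$ all have deterministic sketches with space $\tilde O(\epsilon^{-2d/(d+1)})\log(nU)$. Each requires $\tilde\Omega(\epsilon^{-2d/(d+1)})\log n$ bits.

*Proof.* For halfspaces and balls, $s(\epsilon)=\tilde O(\epsilon^{-2d/(d+1)})$ (Matoušek, Welzl and Wernisch, 1993). A sigmoid is an average of halfspace indicators, so the same bound applies to it.

On a finite set, halfspaces are limits of both balls and sigmoids. It therefore suffices to prove the lower bound for halfspaces. Let $w$ have entries summing to zero on a cubic grid of $k$ points. Alexander (1990) shows that the mean squared weight of a random halfspace whose boundary meets the cube is $\Omega(k^{-1/d}\|w\|_2^2)$. Hence $\|w\|\ge ck^{-(d+1)/2d}\|w\|_1$, and $r(\delta)=\Omega(\delta^{-2d/(d+1)})$ for $\delta\ge\epsilon$. Apply Fact 3 and Theorem 12. ∎

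**Corollary 14.** Counting in axis-parallel boxes has a deterministic sketch with space $\tilde O(1/\epsilon)\log(nU)$, and requires $\tilde\Omega(1/\epsilon)\log n$ bits. The same holds for Gaussian kernel density with any fixed bandwidth, where the lower bound assumes bandwidth at most $\epsilon U$.

*Proof.* Both classes have $s(\epsilon)=\tilde O(1/\epsilon)$ (Nikolov, 2017; Phillips and Tai, 2020). For $k$ collinear points spaced several bandwidths apart, $\|w\|\ge\frac12\|w\|_\infty\ge\|w\|_1/2k$. For boxes this holds on any $k$ points. Thus $r(\delta)=\Omega(1/\delta)$ for $\delta\ge\epsilon$. ∎

Theorem 5 also applies in high dimension.

**Corollary 15.** For $\|x\|_2,\|q\|_2\le1$ in $\mathbb R^d$, the logistic and sigmoid losses have fully mergeable deterministic sketches with $O(d^{4.5}\log^4(1/\epsilon)/\epsilon)$ weighted points, for streams of any length.

*Proof.* Both losses are bounded and Lipschitz. We can therefore round each item to a net of the unit ball with $L=O(d\log(1/\epsilon))$. Their class discrepancy is $O(\sqrt d/m)$ (Karnin and Liberty, 2019), so $r(\delta)=O(\sqrt d/\delta)$. ∎

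### 3.1 The Cost of Computation

The sketch of Theorem 5 uses a chain of subsets that is chosen once and works for every stream. Given this chain and a finite $\mathcal Q$, each exchange of weight solves a linear program with $O(|\mathcal X|)$ variables and $O(|\mathcal X|+|\mathcal Q|)$ constraints. The sketch of Theorem 7 also recomputes cuttings and chains from its stored history. We make no efficiency claim about its time or scratch space.

**Note.** We have not optimized the powers of $\log(1/\epsilon)$. For quantiles, the results of Gupta et al. (2024) and Y. Wang (2025) are sharper. We do not know whether bounded VC dimension can replace bounded cutting dimension in Theorem 7.

## Appendix A. Proofs for Section 2.2, Deterministic Sketches

### A.1 Digests

Both upper bounds use one data structure, which we call a digest. Let $Y$ be a set of at most $N$ points, with $N\ge2$. Let $\mathcal G$ be a family of functions $Y\to[-1,1]$, and fix $\eta\ge0$ and $\delta>0$.

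A family $\mathcal B$ of subsets of $Y$ is *separating* if the following holds. For every $h\in\mathrm{conv}\,\mathcal G$ and every value $\theta$ taken by $h$, some $B\in\mathcal B$ satisfies
$$\{h>(1+\eta)\theta+\delta\}\subseteq B\subseteq\{h>\theta\}.$$
Put $m=\lceil\log(|\mathcal B|+1)\rceil+2$. The next lemma combines a net argument (Haussler and Welzl, 1987) with duality.

**Lemma 16.** There are nonempty sets $Y=Y_0\supseteq\cdots\supseteq Y_J$, with $|Y_{j+1}|\le|Y_j|/2$ and $|Y_J|<m$, that have the following property. For every $j<J$ and every $Z\subseteq Y_j$ of size $m$, there are probability vectors $u$ on $Z$ and $w$ on $Y_{j+1}$ such that
$$\langle u,h\rangle\le(1+\eta)\langle w,h\rangle+\delta\qquad\text{for all }h\in\mathcal G.\tag{2}$$

*Proof.* Suppose $|Y_j|\ge m$, and keep each of its points independently with probability $1/2$. Consider the sets $B\in\mathcal B\cup\{Y\}$ with $|B\cap Y_j|\ge m$. The kept points miss one of them with probability at most $(|\mathcal B|+1)2^{-m}\le1/4$. At most half of the points are kept with probability at least $1/2$. Hence some $Y_{j+1}$ of size at most $|Y_j|/2$ meets all these sets.

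Suppose no $u,w$ satisfy (2) for some $Z$. By the minimax theorem, some $h\in\mathrm{conv}\,\mathcal G$ has
$$\min_Z h>(1+\eta)\theta+\delta,\qquad\text{where }\theta=\max_{Y_{j+1}}h.$$
The corresponding $B$ contains $Z$ and misses $Y_{j+1}$, which is a contradiction. ∎

Note that $J\le\log N$. The digest stores a vector $v_j\ge0$ on each $Y_j$. An insertion adds weight to $v_0$. A merge adds the vectors of two digests level by level. Each of these operations is followed by Algorithm 1.

> **Algorithm 1 (Compaction of a digest).**
>
> For $j=0,\ldots,J-1$, repeat the following while $v_j$ has at least $m$ nonzero entries:
> 1. Choose $m$ of these entries, and take $u,w$ from Lemma 16.
> 2. Let $\tau$ be the largest number with $v_j-\tau u\ge0$.
> 3. Set $v_j\leftarrow v_j-\tau u$ and $v_{j+1}\leftarrow v_{j+1}+\tau w$.
>
> Finally, round every weight down to a multiple of $\delta/2N$.

The output of the digest is $\tilde v=\sum_j(1+\eta)^jv_j$.

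**Lemma 17.** Between operations, the digest has fewer than $m(J+1)$ nonzero weights. Suppose the inserted weights sum to a vector $v$ of total mass $n$, and that $b$ operations were performed. Then
$$\langle v,h\rangle\le\langle\tilde v,h\rangle+(1+\eta)^J\delta\,(Jn+b)\qquad\text{for all }h\in\mathcal G.$$

*Proof.* Each exchange removes a nonzero entry of $v_j$. The loops therefore end, with fewer than $m$ entries on every level.

By (2), an exchange on level $j$ decreases $\langle\tilde v,h\rangle$ by at most $(1+\eta)^j\delta\tau$. Exchanges preserve mass and only move it to the next level, and rounding never adds mass. The values of $\tau$ used on any one level thus sum to at most $n$ over the whole merge tree. Finally, $\sum_j|Y_j|\le2N$, so each rounding removes mass at most $\delta$. ∎

**Proof of Theorem 5.** Take $Y=\mathcal X$, $\mathcal G=\{\pm f(\cdot,q)\}$, $\eta=0$ and $\delta=\epsilon/(L+2)$. There are at most $2n$ insertions and merges of nonempty sketches, so Lemma 17 gives error at most $\epsilon n$. It remains to find a separating family with $\log|\mathcal B|=O(r(\delta)L^2)$.

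Each pair $(h,\theta)$ defines a partial labeling of $Y$. It is 1 where $h>\theta+\delta$, it is 0 where $h\le\theta$, and it is undefined elsewhere. Suppose these labelings shatter a set $Z$. For probability vectors $u,w$ on $Z$ with disjoint supports, some $h$ then has $\langle u-w,h\rangle>\delta$. So $Z$ is $\delta$-independent, and at most $(N+1)^{r(\delta)}$ sets are shattered.

We complete the labelings by the argument of Alon et al. (2021). For a family $\mathcal P$ of partial labelings, let $\mathrm{sh}(\mathcal P)$ be the number of sets it shatters. Let $\mathcal P_{y,e}$ be the subfamily that gives $y$ the label $e$. Neither $\mathcal P_{y,0}$ nor $\mathcal P_{y,1}$ shatters a set containing $y$. If both shatter $Z$, then $\mathcal P$ also shatters $Z\cup\{y\}$. Therefore
$$\mathrm{sh}(\mathcal P)\ge\mathrm{sh}(\mathcal P_{y,0})+\mathrm{sh}(\mathcal P_{y,1}).$$

Given one labeling, start with the full family and scan $Y$ in a fixed order. At $y$, predict the label $e$ that maximizes $\mathrm{sh}(\mathcal P_{y,e})$, breaking ties in a fixed way. If the labeling gives $y$ the label $1-e$, record a mistake, output $1-e$, and replace $\mathcal P$ by $\mathcal P_{y,1-e}$. Otherwise output $e$.

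The output extends the given labeling. That labeling stays in $\mathcal P$, so $\mathrm{sh}(\mathcal P)\ge1$ throughout. Each mistake at least halves $\mathrm{sh}(\mathcal P)$, so there are at most $r(\delta)\log(N+1)$ mistakes. Their positions determine the output. The sets labeled 1 by the possible outputs thus form a separating family with $\log|\mathcal B|\le r(\delta)\log^2(N+1)$. ∎

We also need a digest that finds a hitting set. Its size is linear in the inverse of the accuracy.

**Lemma 18.** Let $\mathcal G$ consist of at most $N$ functions $Y\to\{0,1\}$, and let $0<\gamma\le1$. There is a digest with $O(\log^5N/\gamma)$ entries that has the following property. If $h\in\mathcal G$ equals 1 on at least a $\gamma$ fraction of a nonempty stream, then $h$ equals 1 on some stored point.

*Proof.* Put $L=\log N$, $\eta=1/L$ and $\delta=\gamma/(3L+3)$. The error in Lemma 17 is at most $e\delta(L+1)n<\gamma n$, so $\langle\tilde v,h\rangle>0$ for every such $h$.

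To construct a separating family, write $h\in\mathrm{conv}\,\mathcal G$ as an expectation over $\mathcal G$. Let $\hat h$ be the average of $k$ independent draws. By Bernstein's inequality, each $y$ violates
$$|\hat h(y)-h(y)|\le(\eta h(y)+\delta)/4$$
with probability at most $2\exp(-k\eta\delta/36)$. For some $k=O(L/\eta\delta)$, there is therefore an outcome that violates it nowhere.

Fix this outcome and let $\theta\ge0$. If $h(y)\le\theta$, then $\hat h(y)\le(1+\eta/4)\theta+\delta/4$. If $h(y)>(1+\eta)\theta+\delta$, then $\hat h(y)>(1+\eta/2)\theta+\delta/2$. The superlevel sets of all averages of $k$ members of $\mathcal G$ thus form a separating family. There are at most $(k+2)N^k$ of them, so $m(J+1)=O(kL^2)=O(L^5/\gamma)$. ∎

### A.2 Shrinking the Domain

Replacing an item by a representative of its cell harms only the queries that cross that cell. Lemma 18 detects the queries that are harmed often. We double their weights, so that later cuttings avoid them.

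**Proof of Theorem 7.** It suffices to obtain error $O(\epsilon t)$ for $\epsilon=2^{-H}$, where $H\ge1$ is an integer. Set
$$\beta=(\epsilon/\kappa)^K,\qquad N=\beta^{-\kappa},\qquad T=2^H\big\lceil(H+1)\log(2|\mathcal Q|)\big\rceil,$$
where $K$ is an absolute constant chosen below. Then $\log N=K\ell$ and $H\le\ell$. All choices of cuttings, representatives and chains follow fixed rules, so they can be recomputed.

We first treat a stream of known length $n_0$. Repeat each item $T$ times, and divide the final weights by $T$. Split the resulting stream into $T$ *phases* of $n_0$ copies each. For $0\le i\le H$, group the phases into consecutive *blocks of height $i$*, each containing $2^i$ phases. The blocks form $\epsilon T$ complete binary trees.

*Guards.* For each height $i$ we run a separate procedure, called a guard. It assigns a weight to every query, initially 1. On each block of height $i$ it does the following:

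1. It chooses a $\beta$-cutting for its normalized query weights.
2. It feeds the cell of each copy to the digest of Lemma 18. Here $\gamma=2^{-i}$, and $\mathcal G$ consists of the indicators of the sets $\mathrm{cr}(q)$.
3. At the end of the block, it appends the indices of the stored cells to a log. It *flags* every query that crosses one of these cells, and doubles that query's weight.

The log determines all past and present query weights and cuttings, so these are not stored. By Lemma 18, a query is flagged whenever it crosses the cells of at least $n_0$ copies in the block.

Each block logs at most $C2^i\log^5N$ cells. The total query weight therefore grows by a factor of at most $1+C2^i\beta\log^5N$ per block. There are $T/2^i$ blocks, and the initial total is $|\mathcal Q|$. A query flagged $z$ times has weight $2^z$, so
$$z\le\log|\mathcal Q|+2CT\beta\log^5N\le\frac{2\epsilon T}{H+1}.\tag{3}$$
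The last step holds for a sufficiently large absolute $K$. Indeed, $\kappa/\epsilon\ge2$ and $(H+1)\log^5N\le2K^5(\kappa/\epsilon)^{12}$.

*Representatives.* During a phase, all $H+1$ cuttings are fixed. Their common refinement has at most $N^{H+1}$ nonempty parts. Choose one point of $\mathcal X$ in each part, and replace each copy by the representative of its part.

Fix a query $q$. Call a copy *bad* if $q$ crosses its cell in every one of the $H+1$ cuttings. Replacing any other copy changes its value by at most $\beta\le\epsilon$. Call a block *heavy* if it contains at least $n_0$ bad copies, and *light* otherwise. In each heavy block, the guard of that height flags $q$. By (3), there are at most $2\epsilon T$ heavy blocks in total.

The heavy phases and the maximal light blocks partition the stream, and each contains at most $n_0$ bad copies. A maximal light block either has height $H$ or is a child of a heavy block. The partition therefore has at most $\epsilon T+2\cdot2\epsilon T$ members. So at most $5\epsilon Tn_0$ copies are bad, and the replacements cause error at most $6\epsilon Tn_0$. The same bound holds for every prefix.

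*Summing the representatives.* In each phase, feed the representatives to the sketch of Theorem 5, with accuracy $\epsilon/(H+1)$. Its domain is the set of representatives available in that phase.

When a block of positive height ends, insert the weighted outputs of its two children into a new digest of the same accuracy, in one operation. Then discard the children. The domain of the new digest is the set of all representatives of the phases in the block, which the logs determine.

Every such domain has at most $N'=2^HN^{H+1}$ points, and $\log N'=O(\ell^2)$. Every digest therefore has at most
$$E=O\big(\ell^6r(c\epsilon/\ell^3)\big)$$
entries. These digests never increase total mass. By Lemma 17, the $H+1$ heights together add error at most $\epsilon Tn_0$.

When a block of height $H$ ends, round its output weights down to multiples of $\epsilon2^Hn_0/N'$ and archive the result. These roundings add total error at most $\epsilon Tn_0$. An archived entry takes only $O(\ell^2)$ bits, because its point is named by an index into the domain of its block. The estimate is the sum of the archived, pending and active summaries.

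*Space.* The state has four parts:

- The logs take $O(HT\ell^6)=O(\ell^8\log(2|\mathcal Q|)/\epsilon)$ bits.
- The archive takes $O(\epsilon TE\ell^2)=O(E\ell^3\log(2|\mathcal Q|))$ bits.
- The guards' current digests take $O(\ell^5(\ell+\log n)/\epsilon)$ bits.
- The $O(H)$ pending and active summaries take $O(HE(\ell^2+\log n))$ bits.

A position counter takes another $O(\log(nT))$ bits.

*Unknown length.* Run a fresh instance on items $2^e,\ldots,2^{e+1}-1$, for $e=0,1,\ldots$. Keep the current instance and the $H$ preceding ones. At time $t$, the discarded instances hold at most $\epsilon t$ items. The nominal lengths of the remaining instances sum to at most $2t$. The error is thus $O(\epsilon t)$, and the space grows by a factor of $H+1=O(\ell)$. ∎

### A.3 The Lower Bound

For queries $q_1,\ldots,q_p$, write $a(x)=(f(x,q_j))_{j\le p}\in[0,1]^p$.

**Lemma 19.** Let $b\in[0,1]^p$, and let $V\subseteq\mathbb R^p$ be a subspace of dimension $t\ge1$. Suppose that for every $u\in V$ with $\|u\|_\infty\le1$ and $\|u\|_2^2\ge t/2$, some item $x$ satisfies
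$$\langle u,a(x)-b\rangle\le-4\epsilon p.$$
Then every deterministic $\epsilon$-sketch has space
$$M\ge\frac t2\log(\epsilon^2n/2)-p-\log n.$$

*Proof.* We may assume $\epsilon^2n>2$. Label each state reachable at time $j$ by the coordinatewise minimum of $\sum_{i\le j}a(x_i)$, taken over all streams of length $j$ that reach it. Along any stream, the labels $z_0=0,z_1,\ldots,z_n$ satisfy
$$z_{j+1}=z_j+a(x_{j+1})-e_j,\qquad e_j\ge0.$$
Two streams with the same final state have sums within $2\epsilon n$ of each other in every coordinate. Hence $\sum_j\|e_j\|_1\le2\epsilon pn$.

Define
$$\Phi(y)=\max\Big\{\langle u,y\rangle-\frac{\|u\|_2^2}{2\epsilon}\;:\;u\in V,\ \|u\|_\infty\le1\Big\},$$
and let $u(y)$ be the maximizer. We have $0\le\Phi(y)\le\|y\|_1$, and $\Phi$ is 1-Lipschitz in $\ell_1$. Since $\Phi$ is the conjugate of a $(1/\epsilon)$-strongly convex function,
$$\Phi(y+v)\le\Phi(y)+\langle u(y),v\rangle+\tfrac\epsilon2\|v\|_2^2.$$

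Fix a target $\xi\in V$ with $\|\xi\|_2\le\epsilon n\sqrt p$, and put $y_j=z_j-jb-\xi$. As long as $\|u(y_j)\|_2^2\ge t/2$, feed the algorithm the item that the hypothesis provides for $u(y_j)$. Each such step gives
$$\Phi(y_{j+1})\le\Phi(y_j)-4\epsilon p+\tfrac12\epsilon p+\|e_j\|_1.$$
Since $\Phi(y_0)\le\epsilon pn$, taking $n$ such steps would give $\Phi(y_n)\le(1-3.5+2)\epsilon pn<0$. So at some time $j<n$, the vector $u=u(y_j)$ has $\|u\|_2^2<t/2$.

The set $I=\{i:|u_i|=1\}$ then has fewer than $t/2$ elements. The optimality conditions for $u$ give
$$y_j-u/\epsilon\in V^\perp+\mathbb R^I.$$
Let $\Pi$ be the orthogonal projection onto $V$. It follows that $\xi$ lies within distance $\sqrt p/\epsilon$ of the affine space $\Pi(z_j-jb)+\Pi\mathbb R^I$. This space has dimension less than $t/2$. It is determined by the time, the state and $I$, so there are at most $n2^{M+p}$ such spaces.

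The target was arbitrary, so the neighborhoods of these spaces cover the ball of radius $\epsilon n\sqrt p$ in $V$. Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$. The neighborhood of a space of dimension $i<t/2$ covers at most a fraction
$$\frac{\omega_i\,\omega_{t-i}}{\omega_t}\,(\epsilon^2n)^{-(t-i)}\le\Big(\frac2{\epsilon^2n}\Big)^{t/2}$$
of the ball. Here we used that a product of two unit balls lies in a ball of radius $\sqrt2$. Therefore $n2^{M+p}\ge(\epsilon^2n/2)^{t/2}$. ∎

**Proof of Theorem 8.** We may assume $k\ge4$. Let $\mathcal Q_0$ be the net, and view each of its queries as a vector $f_q\in\mathbb R^Z$. For every $w$ whose entries sum to zero, independence gives
$$\max_{q\in\mathcal Q_0}|\langle f_q,w\rangle|\ge\tfrac\delta4\|w\|_1.\tag{4}$$

We choose $p=\lfloor k/2\rfloor$ queries one at a time. At each step, let $P$ be the orthogonal projection onto the vectors orthogonal to the all-ones vector and to the queries already chosen. Its rank is at least $k/2$. Let $w$ be the image under $P$ of a standard Gaussian vector. Then
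$$\mathbb E\|w\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,\operatorname{tr}P\ge k/3.$$
The expectation of the left side of (4) is $O(\sqrt\Lambda)\max_q\|Pf_q\|_2$. We can therefore choose the next query so that $\|Pf_q\|_2\ge2\sigma$, where $\sigma=c\delta k/\sqrt\Lambda$.

For the chosen queries, let $b$ be the average of $a(x)$ over $Z$. Let $A$ be the $p\times k$ matrix with columns $a(x)-b$. The Gram–Schmidt residuals of its rows are the vectors $Pf_q$ above. The product of its singular values is thus at least $(2\sigma)^p$, and each of them is at most $k$. If $t_0$ of them are at least $\sigma$, then $k^{t_0}\sigma^{p-t_0}\ge(2\sigma)^p$. Hence
$$t_0\ge\frac p{\log(k/\sigma)}\ge\frac{ck}\Lambda.$$

By Garnaev and Gluskin (1984), $\mathbb R^k$ has a subspace $W$ of codimension at most $t_0/2$ on which
$$\|v\|_1\ge c\sqrt{t_0/\log(2k/t_0)}\;\|v\|_2.$$
Let $V$ consist of the vectors $u$ in the span of the top $t_0$ left singular vectors of $A$ for which $A^\top u\in W$. Its dimension is $t\ge t_0/2$. If $u\in V$ and $\|u\|_2^2\ge t/2$, then
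$$\|A^\top u\|_1\ge c\sqrt{t_0/\Lambda}\cdot\sigma\sqrt{t/2}\ge c\,\delta k^2/\Lambda^2.$$

The entries of $A^\top u$ sum to zero, so one of them is at most $-\|A^\top u\|_1/2k$. By the assumption on $\epsilon$, this is at most $-4\epsilon p$. Lemma 19 therefore applies. The assumption on $n$ gives $\log(\epsilon^2n/2)\ge\frac12\log n$ and $p\le\frac t8\log n$. We conclude that $M\ge(t/8-1)\log n$. ∎

**Proof of Fact 9.** The bound on $s$ follows from sampling, Hoeffding's inequality and a union bound over the $p$ queries. For the space bound, apply Lemma 19 with $V=\mathbb R^p$ and $b=(\frac12,\ldots,\frac12)$. Given $u$, set $x_i=1$ exactly when $u_i<0$. Then
$$\langle u,x-b\rangle=-\tfrac12\|u\|_1\le-\tfrac12\|u\|_2^2\le-p/4,$$
which is the hypothesis for $\epsilon=1/16$. With $n=2^p$, the lemma gives $M=\Omega(p^2)$, while a word has $2p$ bits. ∎
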